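# Prescribed dynamics for exact line search in smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte and Pauwels built smooth convex functions in the plane on which steepest descent with exact line search turns around four points forever. We determine how much of the iterates can be prescribed in higher dimension. For $n\ge3$, the first $n-2$ coordinates of every fourth iterate can follow any bounded sequence. This holds for a whole ball of starting points, and the sequence may vary smoothly with one real function of the starting point. The objective is $C^\infty$, convex and coercive, with positive definite Hessian outside its solution set. In particular, every smooth interval map is reproduced exactly in $\mathbb R^3$.

The number $n-2$ is optimal. For any $C^1$ convex coercive objective, the limit set $\Omega$ of a nonterminating run satisfies $\mathcal H^{n-2}(\Omega)\le4V_{n-2}(\operatorname{conv}\Omega)$, where $V_{n-2}$ is an intrinsic volume, and the constant $4$ is sharp. The construction and the bound also apply to two-block alternating minimization.

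## 1 Introduction

### 1.1 Question and method

Steepest descent with exact line search minimizes every $C^1$ convex coercive function, but its iterates need not converge. Gonzaga [8] gave a differentiable convex example with four accumulation points. Bolte and Pauwels [4] obtained planar examples of class $C^k$, for any finite $k$, with positive definite Hessian outside the solution set. Their examples also defeat the Gauss–Seidel method, and their interpolation theorem was later applied to the Frank–Wolfe method [3].

In the examples of [4, 8] the iterates are still asymptotically periodic. Is some such order forced by convexity? Can the limit set be a curve, or a Cantor set? Can the method be chaotic? Does a random start restore convergence?

Chaos is known for gradient methods with large or nonmonotone steps [9, 12, 14]. Exact search decreases the objective at every step, and on strongly convex quadratics its directions asymptotically alternate between two limits, by Akaike's theorem [1]. We know of no earlier chaotic example for exact search on a smooth convex function, and of no earlier bound on the dimension of its limit sets.

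Write $\mathcal F_n$ for the class of $C^\infty$ convex coercive functions on $\mathbb R^n$ whose Hessian is positive definite outside the solution set. Here is a short form of Theorem 2.

**Theorem (Prescribed iterates).** *Let $n\ge3$. There are a ball $U\subset\mathbb R^n$ and a smooth function $\lambda:U\to(0,1)$ without critical points with the following property. For any $C^\infty$ curves $c_1,c_2,\dots$ from $[0,1]$ to the unit ball of $\mathbb R^{n-2}$, there is $f\in\mathcal F_n$ such that steepest descent with exact line search, started at any $x_0\in U$, satisfies*
$$\text{first $n-2$ coordinates of }x_{4j+2}=c_j(\lambda(x_0)),\qquad j\ge1.$$

We keep the strategy of [4]: choose points and normals first, then interpolate a convex function. Three ingredients are added:

- an interpolation theorem for gradient directions along compact sets in $\mathbb R^n$;
- a family of zigzags between a spherical cap and its center, where the next direction can be chosen freely;
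- a funnel that sends a whole ball onto this family in two steps.

### 1.2 A digest of the results

**Counterexamples for exact line search.** In (i)–(iv) the objective belongs to $\mathcal F_n$, with $n\ge3$.

- **(i) Chaos.** Every $C^\infty$ map of $[0,1]$ into itself is reproduced exactly in $\mathbb R^3$, from a ball of starting points (Corollary 1).
- **(ii) A universal objective.** On one fixed function, every sequence in the unit ball of $\mathbb R^{n-2}$ is followed asymptotically from some starting point. Every nonempty compact subset of that ball, with one point added, is homeomorphic to a limit set (Corollary 2).
- **(iii) Random starts.** Any random sequence in that ball can be reproduced asymptotically from a uniform start in $U$ (Corollary 3).
- **(iv) Maps of manifolds.** In high enough dimension, any smooth self-map of a closed manifold is reproduced step by step (Theorem 3(a)).
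- **(v) Strong convexity.** Statement (iv) holds for the rescaled iterates of a strongly convex function with Lipschitz gradient, smooth away from its minimizer (Theorem 3(b)).

**Obstructions.**

- **(vi) Size of limit sets.** For $C^1$ convex coercive objectives, limit sets have finite $(n-2)$-dimensional measure, with a sharp bound (Theorem 4). For $n=2$ the bound is four points, so the example of [4] is extremal.
- **(vii) The plane is exceptional.** For $f\in\mathcal F_2$, exact line search converges from almost every point (Corollary 4).

Our nonconvergent examples are flat to infinite order on their solution sets. We make no claim about semi-algebraic objectives, or about stability under perturbations of $f$.

## 2 Preliminaries

Smooth means $C^\infty$, and a map is smooth on a compact set if it extends smoothly to a neighborhood. Balls are closed and have positive radius. The unit ball of $\mathbb R^m$ is $B^m$, and $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$. The *limit set* of a sequence is its set of accumulation points.

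### 2.1 The two methods

Steepest descent with exact line search is the recursion
$$x_{k+1}\in\operatorname{argmin}\{f(x):x\in x_k+\mathbb R\nabla f(x_k)\}.\tag{SD}$$
The Gauss–Seidel method (GS) splits the coordinates into two blocks and minimizes $f$ over each block in turn. We count each partial minimization as one step. A run is *nonterminating* if no iterate is a minimizer.

**Lemma 1 (Recognizing a step).** *Let $f\in\mathcal F_n$ and let $L$ be an affine subspace. If $x\in L$ and $\nabla f(x)$ is nonzero and orthogonal to $L$, then $x$ is the unique minimizer of $f$ on $L$.*

**Proof.** The convex function $f|_L$ has a critical point at $x$, with positive definite Hessian there. $\square$

### 2.2 Two facts from geometric measure theory

These facts are used only in Section 6. Let $K\subset\mathbb R^n$ be nonempty, compact and convex, with nearest point projection $\Pi_K$. Let $\mathcal H^m$ denote Hausdorff measure.

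*Local Steiner formula* [13, Section 4.2]. There are finite nonnegative measures $\Phi_0,\dots,\Phi_{n-1}$ such that, for Borel $\Omega\subset K$ and $\rho>0$,
$$\operatorname{vol}\{x:0<\operatorname{dist}(x,K)\le\rho,\ \Pi_K(x)\in\Omega\}=\sum_{i=0}^{n-1}\operatorname{vol}(B^{n-i})\,\rho^{n-i}\,\Phi_i(\Omega).\tag{1}$$
The measure $\Phi_{n-1}$ vanishes on $\mathcal H^{n-1}$-null sets. The total mass of $\Phi_i$ is the intrinsic volume $V_i(K)$, which is continuous in $K$. One has $V_0=1$. If $\dim K=m$, then $V_{m-1}(K)$ is half the measure of the relative boundary of $K$.

*Coarea inequality* [5, 3.2.22]. If $\Omega$ is compact and countably $(n-2)$-rectifiable, $T\subset\mathbb R^n$ is Borel, and $\Pi:T\to\Omega$ is $1$-Lipschitz, then
$$\int_\Omega\mathcal H^2(\Pi^{-1}(x))\,d\mathcal H^{n-2}(x)\le\operatorname{vol}(T).\tag{2}$$

## 3 Smooth convex interpolation of gradient directions

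### 3.1 Interpolation on one compact set

**Definition 1 (Admissibility).** Let $A,C\subset\mathbb R^n$ be nonempty compact sets and let $u$ be smooth near $A$. The pair $(A,u)$ is *admissible over $C$* if, for every $x\in A$:

- **(H1)** $\nabla^2u(x)$ is positive definite on $\nabla u(x)^\perp$;
- **(H2)** $\langle\nabla u(x),z-x\rangle<0$ for all $z\in A\setminus\{x\}$ with $u(z)\le u(x)$;
- **(H3)** $\langle\nabla u(x),z-x\rangle<0$ for all $z\in C$.

Condition (H3) forces $\nabla u\ne0$ on $A$. Conditions (H1) and (H2) hold whenever $A$ is convex and $\nabla^2u$ is positive definite on $A$.

The next lemma combines two known devices: convexification by an increasing function [11], and convex extension followed by local smoothing [6, 7]; see also [2].

**Lemma 2 (Extension).** *If $(A,u)$ is admissible over $C$, there are $\mu>0$ and a smooth strongly convex $G:\mathbb R^n\to\mathbb R$ such that $G=e^{\mu u}$ near $A$ and $G<0$ on $C$.*

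**Proof.** *Convexification.* Put $g=e^{\mu u}$ and $\ell_x(z)=g(x)+\langle\nabla g(x),z-x\rangle$. We have
$$\nabla^2g=\mu g\,(\nabla^2u+\mu\nabla u\nabla u^T).$$
By (H1) and compactness, there is $\delta>0$ such that this matrix is positive definite on $A+\delta B^n$ for all large $\mu$. Hence $g(z)>\ell_x(z)$ for $x,z\in A$ with $0<\|x-z\|\le\delta$.

For the other pairs in $A$, the same inequality reads
$$e^{\mu(u(z)-u(x))}>1+\mu\langle\nabla u(x),z-x\rangle .$$
On the compact set of pairs with $\|x-z\|\ge\delta$, condition (H2) bounds
$$\max\{u(z)-u(x),\ -\langle\nabla u(x),z-x\rangle\}$$
below by a positive constant. So the inequality holds for all these pairs when $\mu$ is large. By (H3), we also have $\ell_x(z)<0$ on $A\times C$ for large $\mu$. Fix such a $\mu$.

*Extension.* There are a compact neighborhood $W$ of $A$ and $c>0$ such that, for all $x\in W$,
$$\ell_x(z)+c\|z-x\|^2\le g(z)\quad(z\in W),\qquad \ell_x(z)+c\|z-x\|^2<0\quad(z\in C).$$
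For nearby $x,z\in W$ this follows from the Hessian bound. In the other cases it follows from the strict inequalities above and compactness. Set
$$G_0(z)=\max_{x\in W}\big(\ell_x(z)+c\|z-x\|^2\big).$$
Then $G_0-c\|\cdot\|^2$ is convex, $G_0=g>0$ on $W$, and $G_0<0$ on $C$.

*Smoothing.* The mollifications $G_\varepsilon$ of $G_0$ satisfy $\nabla^2G_\varepsilon\succeq2cI$. They converge to $G_0$ locally uniformly, and in $C^2$ on compact subsets of $\operatorname{int}W$. Let $\beta$ be a smooth cutoff supported in $\operatorname{int}W$ and equal to $1$ near $A$. For small $\varepsilon$, the function $G=G_\varepsilon+\beta(g-G_\varepsilon)$ has the required properties. $\square$

**Lemma 3 (Admissible arcs).** *Let $X,N:[0,1]\to\mathbb R^n$ be smooth and let $C$ be nonempty and compact. Suppose that, for some $\kappa>0$,*
$$\langle N(s),X(s)-X(s')\rangle\ge\kappa(s-s'),\qquad\langle N(s),X(s)-z\rangle\ge\kappa\tag{3}$$
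*whenever $0\le s'\le s\le1$ and $z\in C$. Then there is $u$ such that $(X([0,1]),u)$ is admissible over $C$ and $\nabla u(X(s))$ is a positive multiple of $N(s)$.*

**Proof.** By (3), $X$ is injective and $\langle N,X'\rangle\ge\kappa$. Extend $X$ and $N$ slightly beyond $[0,1]$. By the implicit function theorem, the equation $\langle N(\sigma),x-X(\sigma)\rangle=0$ defines a smooth function $\sigma(x)$ near the arc, with $\sigma(X(s))=s$. For $\Lambda>0$ put
$$u(x)=\sigma(x)+\Lambda\|x-X(\sigma(x))\|^2 .$$
At $X(s)$ we have $u=s$ and $\nabla u=N/\langle N,X'\rangle$. Thus (3) gives (H2) and (H3). On $N(s)^\perp$, the Hessian of the second term is $2\Lambda I$. This gives (H1) for large $\Lambda$. $\square$

### 3.2 Interpolation on a sequence of compact sets

**Theorem 1 (Interpolation of gradient directions).** *Let $(A_k)_{k\ge0}$ be nonempty compact subsets of $\mathbb R^n$ with bounded union, and let $C_k$ be the closure of $\bigcup_{l>k}A_l$. Suppose that $(A_k,u_k)$ is admissible over $C_k$ for every $k$. Then there is $f\in\mathcal F_n$ such that $\nabla f(x)$ is a positive multiple of $\nabla u_k(x)$ for all $k$ and all $x\in A_k$.*

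**Proof.** *Building blocks.* Let $G_k$ be given by Lemma 2. Fix a smooth $\chi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$ and has $\chi',\chi''>0$ on $(0,\infty)$. Each $h_k=\chi\circ G_k$ is smooth, convex, nonnegative and coercive. Its Hessian is positive definite wherever $h_k>0$.

The open sets
$$O_k=\{G_k>0\}\cap\bigcap_{l<k}\{G_l<0\}$$
are pairwise disjoint, and $A_k\subset O_k$. Choose smooth functions $\beta_k:\mathbb R^n\to[0,1]$, equal to $1$ near $A_k$, with compact supports $W_k\subset O_k$. Choose $m_k>0$ with $\nabla^2h_k\succeq m_kI$ on $W_k$.

*Summation.* Set
$$f_k=\Big(1-\sum_{l<k}\beta_l\Big)h_k,\qquad f=\sum_{k\ge0}\varepsilon_kf_k .$$
The numbers $\varepsilon_k>0$ are chosen successively, so small that
$$\varepsilon_k\|f_k\|_{C^k((k+1)B^n)}\le2^{-k},\qquad \varepsilon_k\|\nabla^2f_k\|\le2^{-k-1}\varepsilon_lm_l\ \text{ on }W_l\quad(l<k).$$
Then $f$ is smooth, and it is coercive because $f\ge\varepsilon_0h_0$. It is nonnegative and vanishes on the nonempty set $\bigcap_kC_k$. Hence $\operatorname{argmin}f=\{f=0\}$.

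*Convexity.* On $O_l$ we have $f_k=0$ for $k<l$, and $f_l=h_l$. Therefore $\nabla^2f\succeq\frac12\varepsilon_lm_lI$ on $W_l$. If $x$ lies in no $W_l$, then each $f_k$ agrees with $h_k$ near $x$, so
$$\nabla^2f(x)=\sum_k\varepsilon_k\nabla^2h_k(x).$$
This matrix is positive semidefinite, and it is positive definite if $f(x)>0$. Thus $f\in\mathcal F_n$.

*Gradients.* Near $A_k$ we have $f=\varepsilon_k\chi(e^{\mu_ku_k})$, which gives the claimed directions. $\square$

## 4 Prescribing the iterates

In this section $n\ge3$. We write $x=(p,y)\in\mathbb R^{n-1}\times\mathbb R$, and call $p$ the horizontal part and $y$ the height. Set
$$D=\{(p,y):\|p\|\le5,\ |y|\le3\}.$$

### 4.1 Zigzags between a cap and its center

Let $c_j:[0,1]\to B^{n-2}$, $j\ge1$, be smooth curves, and let $c_0=0$. For $j\ge0$ define
$$r_j(s)=2+2^{-j}(2+s),\qquad P_{2j}(s)=\Big(c_j(s),\sqrt{r_j(s)^2-\|c_j(s)\|^2}\Big)\in\mathbb R^{n-1}.$$
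Thus $\|P_{2j}\|=r_j\le5$. The last coordinate of $P_{2j}$ is at least $\sqrt3$, so
$$\langle P_{2j}(s),P_{2l}(s')\rangle>0\quad\text{for all }j,l,s,s'.\tag{4}$$

Let $L_j$ be a Lipschitz constant of $P_{2j}$. Choose $\eta_j>0$ with
$$\eta_j\le\frac{2^{-j}}{60+3L_j},\qquad\eta_{j+1}\le\frac{\eta_j}2,$$
and set
$$P_{2j+1}(s)=-\eta_j(2+s)\frac{P_{2j+2}(s)}{r_{j+1}(s)},\qquad Y_i(s)=(-1)^i2^{-i}(2+s).$$
The point $P_{2j+1}$ lies just behind the origin, exactly opposite the next target. Finally put
$$X_{2i}=(P_i,Y_i),\qquad X_{2i+1}=(P_i,Y_{i+1}),\qquad N_k=X_k-X_{k+1}.$$
All these arcs lie in $D$. The vectors $N_k$ are alternately vertical and horizontal. The first arc does not depend on the curves $c_j$:
$$X_0(s)=(4+s)e_{n-1}+(2+s)e_n .$$

**Lemma 4 (The zigzags are admissible).** *For every $k$, the pair $(X_k,N_k)$ satisfies (3), with $C$ the closure of $\bigcup_{l>k}X_l([0,1])$.*

**Proof.** We may multiply $N_k$ by any positive continuous function. It suffices to check the second inequality in (3) on the later arcs, with a uniform constant.

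*Vertical steps, $k=2i$.* The direction of $N_k$ is $(-1)^ie_n$. The component of $X_k(s)$ in this direction is $2^{-i}(2+s)$. All later heights have absolute value at most $\frac32\,2^{-i}$. So (3) holds for the unit normal with $\kappa=2^{-i-1}$.

*Steps leaving the center, $k=4j+3$.* The direction of $N_k(s)$ is $(\nu,0)$, where $\nu=-P_{2j+2}(s)/r_{j+1}(s)$ is a unit vector. Since $P_{2j+1}(s)=\eta_j(2+s)\nu$,
$$\langle\nu,P_{2j+1}(s)-P_{2j+1}(s')\rangle\ge\eta_j(s-s').$$
Later arcs have horizontal parts $P_l$ with $l\ge2j+2$. For even $l$, (4) gives $\langle\nu,P_l\rangle<0$. For odd $l$, we have $\|P_l\|\le\frac32\eta_j$. So (3) holds for the unit normal with $\kappa=\eta_j/2$.

*Steps leaving the cap, $k=4j+1$.* Here $N_k=(P_{2j}-P_{2j+1},0)$ and $\|P_{2j+1}\|\le3\eta_j$. For any $p$ with $\|p\|\le r_j(s)$,
$$\langle P_{2j}(s)-P_{2j+1}(s),P_{2j}(s)-p\rangle\ge2\big(r_j(s)-\|p\|\big)-3\eta_j\|P_{2j}(s)-p\|.$$
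If $p=P_{2j}(s')$ with $s'\le s$, the right side is at least
$$(2^{1-j}-3\eta_jL_j)(s-s')\ge2^{-j}(s-s').$$
If $p$ is the horizontal part of a point on a later arc, then $\|p\|\le2+\frac32\,2^{-j}$. The right side is then at least $2^{-j}-30\eta_j\ge2^{-j-1}$. $\square$

### 4.2 A funnel

We now send a ball onto the segment $X_0$ in two steps. The second step has to be exactly horizontal. This condition turns out to be a linear first order equation for the support function of the first level sets.

**Lemma 5 (Funnel).** *There are balls $U,U'\subset\mathbb R^n$, smooth functions $u$ and $Q$, and smooth maps $Z:U\to U'$ and $\lambda:U\to(0,1)$ with the following properties.*

*(a) The pair $(U,u)$ is admissible over $U'\cup D$, and $(U',Q)$ is admissible over $D$.*

*(b) For $x\in U$, the point $Z(x)$ lies on the line $x+\mathbb R\nabla u(x)$, and*
$$\nabla Q(Z(x))=Z(x)-X_0(\lambda(x)).$$
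*This vector is horizontal and orthogonal to $\nabla u(x)$.*

*(c) The function $\lambda$ has no critical point.*

**Proof.** Put $b=e_{n-1}+e_n$. In this proof we move the origin to $X_0(\frac12)-b$. Then $X_0(s)=(s+\frac12)b$, and $D$ lies in the half-space $\langle x,e_{n-1}\rangle\le\frac32$.

*The second step.* Consider the positive definite quadratic form
$$Q(p,y)=\tfrac12\|p-ye_{n-1}\|^2+\tfrac12y^2,$$
and write $\nabla Q(x)=Mx$. The horizontal part of $Mx$ is $p-ye_{n-1}$. Hence
$$\langle Mx,e_n\rangle=0\quad\Longrightarrow\quad Mx=x-yb.\tag{5}$$
At $x_*=2e_{n-1}+e_n$ we have $Mx_*=e_{n-1}$. Thus $(U',Q)$ is admissible over $D$ if $U'$ is a small ball centered at $x_*$.

*A family of lines.* On the unit sphere, consider the tangent vector field
$$V(w)=\langle Mw,w\rangle Me_n-\langle Mw,e_n\rangle Mw .$$
Since $n\ge3$, we have $Me_1=e_1$, and so $V(e_1)=2e_n-e_{n-1}\neq0$. The vector $x_*$ is orthogonal to both $e_1$ and $V(e_1)$. By the flow-box theorem, there is a smooth function $H$ near $e_1$ on the sphere such that
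$$H(e_1)=0,\qquad\nabla H(e_1)=x_*,\qquad\langle\nabla H,V\rangle\equiv0.\tag{6}$$
Derivatives of $H$ are taken on the sphere.

On the line $\nabla H(w)+\mathbb Rw$, the form $Q$ is minimal at
$$\zeta(w)=\nabla H(w)-\frac{\langle\nabla H(w),Mw\rangle}{\langle Mw,w\rangle}\,w .$$
We have $\zeta(e_1)=x_*$, and
$$\langle M\zeta(w),w\rangle=0,\qquad\langle M\zeta(w),e_n\rangle=\frac{\langle\nabla H(w),V(w)\rangle}{\langle Mw,w\rangle}=0.\tag{7}$$

Let $\upsilon(w)$ be the height of $\zeta(w)$, so that $\upsilon(e_1)=1$. Replacing $H$ by $H+H^2/2$ preserves (6) and multiplies $\zeta$ by $1+H$. It therefore adds $x_*\ne0$ to $\nabla\upsilon(e_1)$. Making this replacement if necessary, we may assume that $\nabla\upsilon(e_1)\ne0$.

*The first step.* Define $\Psi(w,t)=\nabla H(w)+(H(w)+t)w$. For $\xi\perp w$ and $\tau\in\mathbb R$,
$$d\Psi(\xi,\tau)=\big(\nabla^2H+(H+t)I\big)\xi+\tau w .$$
Choose $t_*>0$ so large that the operator in parentheses is positive definite at $(e_1,t_*)$, and that $\langle z,e_1\rangle<t_*$ on $U'\cup D$. Then $\Psi$ has a local inverse $x\mapsto(w(x),t(x))$ near $x_*+t_*e_1$.

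The formula for $d\Psi$ shows that $\nabla t=w$. It also shows that $\nabla^2t$ annihilates $w$ and equals $(\nabla^2H+(H+t)I)^{-1}$ on $w^\perp$. Hence $u=t^2/2$ has gradient $tw$ and positive definite Hessian near $x_*+t_*e_1$.

Let $U$ be a small ball centered at this point, and set
$$Z(x)=\zeta(w(x)),\qquad\lambda(x)=\upsilon(w(x))-\tfrac12 .$$
At the center, $Z=x_*$, $\lambda=\frac12$ and $\nabla\lambda\ne0$. By continuity, (a), (c) and the inclusions $Z(U)\subset U'$ and $\lambda(U)\subset(0,1)$ hold if $U$ is small enough. Property (b) follows from (5) and (7). $\square$

### 4.3 The main construction

We return to the original coordinates. Let $\pi:\mathbb R^n\to\mathbb R^{n-2}$ keep the first $n-2$ coordinates. Embed $B^{n-2}$ as a spherical cap by
$$E(c)=\big(c,\sqrt{4-\|c\|^2},\,0\big).$$
Note that $U$ and $\lambda$ in Lemma 5 depend only on $n$.

**Theorem 2 (Prescribed iterates).** *Let $n\ge3$ and let $c_j:[0,1]\to B^{n-2}$, $j\ge1$, be smooth. There is $f\in\mathcal F_n$ with the following properties.*

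*(a) For every $x_0\in U$, each step of (SD) is uniquely defined, and $x_{k+2}=X_k(s)$ for $k\ge0$, where $s=\lambda(x_0)$. In particular,*
$$\pi(x_{4j+2})=\pi(x_{4j+3})=c_j(s),\qquad j\ge1.$$
*As $j\to\infty$, the distances from $x_{4j+2}$ and $x_{4j+3}$ to $E(c_j(s))$ tend to $0$, while $x_{4j}$ and $x_{4j+1}$ tend to the origin.*

*(b) For every $p\in\mathbb R^{n-1}$ and $s\in[0,1]$, start (GS) at $(p,2+s)$, with blocks $p$ and $y$ in this order. Its successive iterates are uniquely defined and equal $X_0(s),X_1(s),\dots$*

**Proof.** Consider the sequence of compact sets
$$U,\quad U',\quad X_0([0,1]),\quad X_1([0,1]),\ \dots$$
By Lemmas 3, 4 and 5, Theorem 1 applies. We obtain $f\in\mathcal F_n$ whose gradient is a positive multiple of $\nabla u$ on $U$, of $\nabla Q$ on $U'$, and of $N_k(s)$ at $X_k(s)$.

Lemmas 1 and 5(b) give $x_1=Z(x_0)$. The next search line is horizontal and passes through $X_0(s)$, where the gradient is vertical. Hence $x_2=X_0(s)$. From $X_k(s)$, the search line passes through $X_{k+1}(s)$, and $N_{k+1}(s)\perp N_k(s)$. Lemma 1 and induction give $x_{k+2}=X_k(s)$. The rest of (a) follows from the formulas for $X_k$.

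For (b), the gradient is vertical at $(P_i,Y_i)$ and horizontal at $(P_i,Y_{i+1})$. By Lemma 1, these points are the unique partial minimizers in $p$ and in $y$, respectively. $\square$

Constant curves and a change of scale give any bounded sequence in $\mathbb R^{n-2}$.

## 5 Counterexamples for exact line search

### 5.1 The iterates may be chaotic in dimension three

**Corollary 1 (Interval maps).** *Let $F:[0,1]\to[0,1]$ be smooth. There is $f\in\mathcal F_3$ such that, for every $x_0\in U$, the numbers $\xi_j=\pi(x_{4j+2})$ produced by (SD) satisfy*
$$\xi_{j+1}=F(\xi_j),\qquad j\ge1.$$
*Every orbit of $F$ arises in this way. For $F(\xi)=4\xi(1-\xi)$ and almost every $x_0\in U$, the limit set consists of a circular arc and one point.*

**Proof.** The set $\lambda(U)$ is a nondegenerate interval. For large $\omega$, the function $c_1(s)=\sin^2(\omega s)$ maps it onto $[0,1]$. Apply Theorem 2 with $c_{j+1}=F\circ c_j$.

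For the logistic map, $c_j(s)=\sin^2(2^{j-1}\omega s)$. This sequence is dense in $[0,1]$ for almost every $s$, by Borel's normal number theorem. Since $\lambda$ has no critical point, preimages of null sets are null. So the limit set is $E([0,1])\cup\{0\}$ for almost every $x_0\in U$. $\square$

### 5.2 One function may follow every sequence

**Corollary 2 (A universal objective).** *Let $n\ge3$ and let $\delta_j>0$ tend to $0$. There is $f\in\mathcal F_n$ such that, for every sequence $(z_j)$ in $B^{n-2}$, some run of (SD) started in $U$ satisfies*
$$\|\pi(x_{4j+2})-z_j\|\le\delta_j\quad\text{for all }j\ge1.$$
*For every nonempty compact $K\subset B^{n-2}$, the set $E(K)\cup\{0\}$ is the limit set of a run on this same function.*

**Proof.** The countable product $(B^{n-2})^{\mathbb N}$ is compact, metrizable, connected and locally connected. By the Hahn–Mazurkiewicz theorem, it is the image of the interval $\lambda(U)$ under a continuous map $(\gamma_j)_{j\ge1}$. Extend each $\gamma_j$ to $[0,1]$ by its endpoint values.

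Let $c_j$ be a Bernstein polynomial of $\gamma_j$ with uniform error at most $\delta_j$. It takes values in the convex set $B^{n-2}$, so Theorem 2 gives the first claim. For the second, choose $(z_j)$ with limit set $K$. $\square$

### 5.3 A random start may produce any random sequence

**Corollary 3 (Random initialization).** *Let $n\ge3$, let $\mathcal L$ be a Borel probability measure on $(B^{n-2})^{\mathbb N}$, and let $x_0$ be uniform in $U$. There are $f\in\mathcal F_n$ and a sequence $(z_j(x_0))$ with law $\mathcal L$ such that (SD) satisfies*
$$\pi(x_{4j+2})-z_j(x_0)\to0\quad\text{almost surely}.$$

**Proof.** The law of $s=\lambda(x_0)$ has no atoms. Hence there are Borel maps $\gamma_j:[0,1]\to B^{n-2}$ such that $(\gamma_j(s))_j$ has law $\mathcal L$. By Lusin's theorem and Bernstein approximation, there are smooth $c_j:[0,1]\to B^{n-2}$ with
$$\mathbb P\big(\|c_j(s)-\gamma_j(s)\|>2^{-j}\big)\le2^{-j}.$$
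Apply Theorem 2 and the Borel–Cantelli lemma, with $z_j=\gamma_j\circ\lambda$. $\square$

For example, every fourth iterate can be asymptotic to a sequence of independent uniform samples from a cap of dimension $n-2$.

### 5.4 Any smooth map of a closed manifold may occur

In Theorem 2 the starting point acts through one real parameter. Extra dimensions allow a whole manifold of parameters.

Let $\mathcal M$ be a closed smooth submanifold of the unit sphere of $\mathbb R^d$. Every closed manifold has such an embedding for some $d$. Let $\iota_k:\mathbb R^d\to(\mathbb R^d)^4$ be the inclusion of the block numbered $k$ modulo $4$.

**Theorem 3 (Maps of manifolds).** *Let $F:\mathcal M\to\mathcal M$ be smooth and let $(a_k)_{k\ge0}$ be positive and strictly decreasing.*

*(a) There is $f\in\mathcal F_{4d}$ such that, for every $z\in\mathcal M$, the sequence*
$$x_k=a_k\,\iota_kF^k(z)+a_{k+1}\,\iota_{k+1}F^{k+1}(z)$$
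*is the unique run of (SD) from its first term.*

*(b) If $a_k=\theta^k$ with $0<\theta<1$, the same runs occur for a strongly convex function with Lipschitz gradient, smooth outside the origin.*

**Proof.** *Points and normals.* In this proof, put
$$X_k(z)=a_k\iota_kz+a_{k+1}\iota_{k+1}F(z),$$
$$N_k(z)=X_k(z)-X_{k+1}(F(z))=a_k\iota_kz-a_{k+2}\iota_{k+2}F^2(z).$$
Each $X_k$ is an embedding. Consecutive normals occupy disjoint blocks, so they are orthogonal. Moreover,
$$\langle N_k(z),X_k(z')-X_k(z)\rangle=-\tfrac12a_k^2\|z-z'\|^2.\tag{8}$$
For $l>k$, the vectors $X_l(z')$ and $N_k(z)$ share exactly one block. Therefore
$$\langle N_k(z),X_l(z')-X_k(z)\rangle\le a_ka_{k+1}-a_k^2<0.\tag{9}$$

*Admissibility.* For $x$ near $A_k=X_k(\mathcal M)$, let $X_k(z(x))$ be the nearest point of $A_k$. Set
$$u_k(x)=\langle N_k(z(x)),x-X_k(z(x))\rangle+\Lambda_k\operatorname{dist}(x,A_k)^2 .$$
By (8), $N_k$ is normal to $A_k$. So $u_k=0$ and $\nabla u_k=N_k$ on $A_k$.

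Differentiate $u_k\circ X_k=0$ twice along a curve in $\mathcal M$ with velocity $v$. Using (8), we get
$$\nabla^2u_k(dX_kv,dX_kv)=a_k^2\|v\|^2.$$
On $A_k$, the Hessian of $\operatorname{dist}(\cdot,A_k)^2$ is twice the projection onto the normal space. Hence $\nabla^2u_k$ is positive definite on $A_k$ for large $\Lambda_k$. Conditions (H2) and (H3) follow from (8) and (9). Theorem 1 and Lemma 1 now prove (a).

*The homogeneous case.* When $a_k=\theta^k$, the maps $\tilde X_k=\theta^{-k}X_k$ and $\tilde N_k=\theta^{-k}N_k$ are $4$-periodic in $k$. They satisfy
$$\langle\tilde N_k(z),\tilde X_k(z)\rangle=1,\qquad\langle\tilde N_k(z),\tilde X_l(z')\rangle\le\theta\quad(l\not\equiv k\bmod 4).$$
So the four manifolds $\tilde X_k(\mathcal M)$ are disjoint. Their union $A$, with $u$ defined near each one as above, is admissible over $\{0\}$.

Let $G$ be given by Lemma 2. The body $K=\{G\le1\}$ contains $0$ in its interior and has a smooth, positively curved boundary. This boundary contains $A$, with outer normals $\tilde N_k$.

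Let $f$ be the square of the gauge of $K$. Outside $0$, its Hessian is positive definite and homogeneous of degree zero. Hence $f$ is strongly convex with Lipschitz gradient. By homogeneity, $\nabla f(X_k(z))$ is a positive multiple of $N_k(z)$. Since consecutive normals are orthogonal, (b) follows. $\square$

Thus Akaike's two-direction theorem does not extend from quadratics to strongly convex functions with Lipschitz gradient.

## 6 Limits of the construction

### 6.1 Limit sets have codimension at least two

The measure estimate below is a special case of the relation between curvature measures and singular points; see [10]. We include a short proof.

**Theorem 4 (Sharp size of limit sets).** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be $C^1$, convex and coercive. Take any nonempty family of nonterminating runs of (SD) or (GS), and let $\Omega$ be the closure of the union of their limit sets. Then $\Omega\subset\operatorname{argmin}f$ and*
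$$\mathcal H^{n-2}(\Omega)\le4\,V_{n-2}(\operatorname{conv}\Omega).\tag{10}$$
*For each $n$ and each method, the constant $4$ is optimal, even for a single run with $f\in\mathcal F_n$.*

**Proof.** *Accumulation points are minimizers.* For both methods and all $k\ge1$,
$$f(x_{k+1})\le\inf_tf(x_k-t\nabla f(x_k)),\qquad\nabla f(x_{k+1})\perp\nabla f(x_k),\qquad\nabla f(x_{k+1})\perp x_{k+1}-x_k.\tag{11}$$
For (GS), this holds because $\nabla f(x_k)$ lies in the block about to be updated.

An accumulation point $x$ satisfies $f(x)=\inf_kf(x_k)$. If $\nabla f(x)\ne0$, then $f(x-t\nabla f(x))<f(x)$ for some $t$. By continuity and (11), some iterate has value below $f(x)$, a contradiction. So $K=\operatorname{conv}\Omega$ is a compact subset of $\operatorname{argmin}f$.

*Two orthogonal normals.* Put $\nu_k=\nabla f(x_k)/\|\nabla f(x_k)\|$. For $q\in K$, convexity and (11) give
$$\langle\nu_k,q-x_k\rangle\le0,\qquad\langle\nu_{k+1},q-x_k\rangle=\langle\nu_{k+1},q-x_{k+1}\rangle\le0 .$$
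Passing to subsequences, we see that the normal cone of $K$ at any accumulation point contains two orthogonal unit vectors. This property is preserved under limits, so it holds on all of $\Omega$. Thus, for $x\in\Omega$, the fiber $\Pi_K^{-1}(x)$ contains a planar quadrant with vertex $x$.

*The measure bound.* Every planar quadrant meets some affine subspace of dimension $n-2$ defined over $\mathbb Q$. So $\Omega$ is covered by the images of countably many such subspaces under the $1$-Lipschitz map $\Pi_K$. Hence $\Omega$ is countably $(n-2)$-rectifiable, and $\Phi_{n-1}(\Omega)=0$.

Apply (2) to the set on the left of (1). Each fiber contains a quarter of a disk of radius $\rho$, minus its vertex. Therefore
$$\tfrac14\operatorname{vol}(B^2)\rho^2\,\mathcal H^{n-2}(\Omega)\le\operatorname{vol}(B^2)\rho^2\,V_{n-2}(K)+O(\rho^3).$$
Dividing by $\rho^2$ and letting $\rho\to0$ gives (10).

*Sharpness.* Let $n\ge3$. Choose unit vectors $v_i\in\mathbb R^{n-1}$, $i\ge0$, which accumulate at every point of the sphere $\mathbb S^{n-2}$ and satisfy $\|v_{i+1}-v_i\|\le1/(i+1)$. For instance, take a unit speed path visiting a dense sequence, and sample it at the partial sums of the harmonic series. Define
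$$R_{i+1}=(1-2^{-i-1})\langle v_i,v_{i+1}\rangle R_i .$$
Since $\langle v_i,v_{i+1}\rangle=1-\frac12\|v_{i+1}-v_i\|^2$, the infinite product of these factors is positive. Choose $R_0$ so that $R_i$ decreases to $1$. For $h>0$ set
$$p_i=(-1)^iR_iv_i,\qquad y_i=(-1)^i(h+2^{-i}),\qquad x_{2i}=(p_i,y_i),\qquad x_{2i+1}=(p_i,y_{i+1}).$$

The unit direction $\nu$ of $p_i-p_{i+1}$ lies on the short arc between $(-1)^iv_i$ and $(-1)^iv_{i+1}$. Hence, for $l>i$,
$$\langle\nu,p_i\rangle\ge R_i\langle v_i,v_{i+1}\rangle>R_{i+1}\ge\|p_l\|.$$
Also $|y_i|>|y_{i+1}|\ge|y_l|$. It follows that the singletons $A_k=\{x_k\}$, with
$$u_k(x)=\langle x_k-x_{k+1},x\rangle+\|x-x_k\|^2,$$
satisfy the assumptions of Theorem 1. By Lemma 1, $(x_k)$ is a run of both methods for some $f\in\mathcal F_n$.

Its limit set is $\Omega=\mathbb S^{n-2}\times\{-h,h\}$, whose measure is $2\mathcal H^{n-2}(\mathbb S^{n-2})$. As $h\to0$,
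$$V_{n-2}(\operatorname{conv}\Omega)\to V_{n-2}(B^{n-1})=\tfrac12\mathcal H^{n-2}(\mathbb S^{n-2}).$$
The ratio tends to $4$. For $n=2$, the same construction with $v_i=1$ gives four points, as in [4]. $\square$

In particular, $n-1$ coordinates cannot be prescribed freely along any subsequence. A sequence dense in $B^{n-1}$ would force $\mathcal H^{n-1}(\Omega)>0$.

### 6.2 In the plane, almost every run converges

**Corollary 4 (Planar convergence).** *If $f\in\mathcal F_2$, then (SD) converges from almost every starting point.*

**Proof.** A run that reaches a minimizer stays there. By Theorem 4, the accumulation points of all other runs lie in one set $\Omega$ with at most four elements. A nonconvergent run therefore has a subsequence along which $x_k\to a$ and $x_{k+1}\to b$, with $a\ne b$ in $\Omega$.

In the plane, (11) makes every step parallel or orthogonal to $\nabla f(x_0)$; for (SD), it holds from $k=0$. The same is then true of $b-a$. So $\nabla f(x_0)$ belongs to a finite union of lines determined by $\Omega$. Outside $\operatorname{argmin}f$, the map $\nabla f$ is a local diffeomorphism. These starting points therefore form a null set. $\square$

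Within the classes $\mathcal F_n$, three is thus the least dimension in which exact line search can have an infinite limit set, and the least in which it can fail to converge on a set of positive measure.

## References

1. H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11 (1959).
2. D. Azagra and C. Mudarra. Smooth convex extensions of convex functions. arXiv:1501.05226.
3. J. Bolte, C. W. Combettes and E. Pauwels. The iterates of the Frank–Wolfe algorithm may not converge. arXiv:2202.08711.
4. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.
5. H. Federer. *Geometric Measure Theory.* Springer, 1969.
6. M. Ghomi. Strictly convex submanifolds and hypersurfaces of positive curvature. *J. Differential Geom.* 57 (2001).
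7. M. Ghomi. The problem of optimal smoothing for convex functions. *Proc. Amer. Math. Soc.* 130 (2002).
8. C. C. Gonzaga. Two facts on the convergence of the Cauchy algorithm. *J. Optim. Theory Appl.* 107 (2000).
9. B. Goujaud, A. Dieuleveut and A. Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503.
10. D. Hug. Generalized curvature measures and singularities of sets with positive reach. *Forum Math.* 10 (1998).
11. Y. Kannai. Concavifiability and constructions of concave utility functions. *J. Math. Econom.* 4 (1977).
12. S. Liang and G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
13. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.
14. K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. *J. Sci. Comput.* 51 (2012).
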